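# The Rate of Hidden Markov Approximation for Chains with Power-Law Interactions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This report asks how fast the convergence can be in the consistency theorems of Geman, Kehagias and Künsch ([11], see also [13]). Those theorems use the fact that hidden Markov models with $N+1$ states approach the true law in specific relative entropy as $N\to\infty$. The proof stores about $\log N$ letters in the hidden state, and gives no rate.

We take for the true law a stationary Gibbs measure on $\mathbb Z$ with a nondegenerate pair potential proportional to $|s-t|^{-\alpha}$, such as the Ising chain of Dyson ([7]). Markov chains that remember $\log N$ letters then leave an error of at least a power of $1/\log N$. We show that for $\alpha>2$, at every temperature, the error of the best hidden Markov model is
$$\exp\{-\Theta((\log N)^{3/2})\}.$$
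The lower bound holds for all $\alpha>1$ (§2). The upper bound does not: for $1<\alpha<2$ the critical Ising chain leaves an error of at least a power of $1/N$ (§3). For $\alpha>2$ we deduce that the estimator of [11], with an explicit choice of $N$, has error at most $n^{-1+o(1)}$ after $n$ observations (§4). Random fields in higher dimensions are not treated.

The search for the best model of a given size was studied by Finesso, Grassi and Spreij ([9]), and an error of this kind appears as a term in the oracle inequality of Lehéricy ([16]). For Markov approximation of long-range Gibbs measures see [17]. The closest bound known to us is that of Achutha, Kim, Kimura and Kuwahara ([1]), in the wider setting of quantum chains. For power-law pair interactions with $\alpha>2$, they approximate the Gibbs state on $n$ sites within $\epsilon$ by products of matrices of size $\exp O(L^2\log L)$, where $L=\log(n/\epsilon)$. Their matrices need not be nonnegative. For classical chains we obtain nonnegative matrices, reduce the power of the logarithm from $2$ to $2/3$, and prove that $2/3$ is optimal. Borrowed tools are credited where they are used.

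## 2 Power-law potentials

Fix $E=\{0,\dots,M-1\}$, $\alpha>1$ and $\psi:E^2\to\mathbb R$. Let $\mu$ be any stationary Gibbs measure on $E^{\mathbb Z}$ for the potential
$$\Phi_{\{s,t\}}(z)=\psi(z_s,z_t)\,(t-s)^{-\alpha},\qquad s<t .$$
Thus, given the letters outside a finite set, the law of those inside is proportional to $e^{-H}$, where $H$ is the sum of $\Phi$ over the pairs meeting the set. We assume throughout that $\psi$ is *nondegenerate*, meaning that it is not of the form $\psi_1(a)+\psi_2(a')$. (Otherwise the letters are independent.) After adding a constant, $0\le\psi\le\bar\psi$. The symbols $c,C$ denote positive constants that depend only on $\alpha,\psi,M$ and may change from line to line.

Write $z_1^n=(z_1,\dots,z_n)$. For a stationary law $\nu$ put
$$D_n(\mu,\nu)=\sum_{z_1^n}\mu(z_1^n)\log\frac{\mu(z_1^n)}{\nu(z_1^n)},\qquad h(\mu,\nu)=\liminf_n\frac{D_n(\mu,\nu)}n,$$
and $\|\mu-\nu\|_n=\sum|\mu(z_1^n)-\nu(z_1^n)|$.

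As in [11], $\mathcal M_N$ is the set of transition matrices on $\{0,\dots,N\}$ with all entries at least $e^{-N}$. For $m\in\mathcal M_N$, $\mu_m$ is the law of the stationary chain observed modulo $M$, and $h(\mu,\mu_m)$ is the loss used in [11]. Our lower bounds hold for the larger class $\mathcal H_N$. It consists of the laws of all processes $g(X_t)$, where $X$ is a stationary Markov chain with at most $N+1$ states and $g$ is any map into $E$.

**Theorem 2.1** *Let $\alpha>1$ and let $\psi$ be nondegenerate. For all sufficiently large $N$:*

*i) Every $\nu\in\mathcal H_N$ satisfies*
$$h(\mu,\nu)\ge\exp\Big\{-11\,\frac{2\alpha-1}{\alpha-1}\,\sqrt\alpha\,(\log N)^{3/2}\Big\}.$$

*ii) Some $m\in\mathcal M_N$ satisfies $h(\mu,\mu_m)\le\eta_N$, where*
$$\eta_N=\begin{cases}\exp\{-\frac15\sqrt{(\alpha-2)/M}\,(\log N)^{3/2}\}&\text{if }\alpha>2,\\ \exp\{-c(\log N)^{1/3}\}&\text{if }1<\alpha\le2.\end{cases}$$

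**Remarks.**

1. For $\alpha>2$, the number of states needed for accuracy $\epsilon$ is therefore $\exp\Theta((\log1/\epsilon)^{2/3})$. The function $\psi$, and with it the temperature, affects only how large $N$ must be. For fixed $M$, both constants are of order $\sqrt\alpha$ as $\alpha\to\infty$.

2. Every stationary Markov law $\nu$ of order $r\ge1$ has $h(\mu,\nu)\ge c\,r^{-2\alpha-\alpha/(\alpha-1)}$, as shown at the end of §2.3. The construction in [11] imitates such a law, with $r$ of order $\log N$.

3. For $1<\alpha\le2$ the bounds do not match, and we do not know the true rate.

### 2.1 Three basic lemmas

A small value of $h(\mu,\nu)$ need not make the marginals of $\nu$ close to those of $\mu$. The first lemma repairs this without adding states.

**Lemma 2.1.1** *If $\nu\in\mathcal H_N$ and $h(\mu,\nu)\le\epsilon$, there is $\nu'\in\mathcal H_N$ with $D_k(\mu,\nu')\le k\epsilon$ for all $k$. Consequently, by Pinsker's inequality, $\|\mu-\nu'\|_k\le\sqrt{2k\epsilon}$.*

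The second separates $\mu$ from $\mathcal H_N$ on a finite window.

**Lemma 2.1.2** *There are $s_N>0$ and integers $k_N$ with*
$$\log\frac1{s_N}=(2\pi\sqrt\alpha+o(1))(\log_2N)^{3/2},\qquad\log k_N\le\frac{1+o(1)}{\alpha-1}\log\frac1{s_N},$$
*such that $\|\mu-\nu\|_{2k_N+1}\ge s_N/2$ for all $\nu\in\mathcal H_N$.*

The third gives an approximation valid for every word. Let
$$\Delta_n=\bar\psi\sum_{1\le s\le n<t}(t-s)^{-\alpha}.$$
Then $\Delta_n=o(n)$, and $\Delta_n$ is bounded if $\alpha>2$.

**Lemma 2.1.3** *For all large $N$ there is $m_N\in\mathcal M_N$ such that, for all $n$ and $z_1^n$,*
$$\mu_{m_N}(z_1^n)\ge\exp(-N-3\Delta_n-n\eta_N)\,\mu(z_1^n).$$

The theorem follows from these lemmas. Part ii) is immediate from Lemma 2.1.3. For i), Lemmas 2.1.1 and 2.1.2 give
$$h(\mu,\nu)\ge\frac{s_N^2}{8(2k_N+1)},\tag{1}$$
and it remains to note that $2\pi(\log2)^{-3/2}<11$.

### 2.2 Proof of Lemma 2.1.1

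We perform one re-estimation step of Baum et al. ([2]), with $\mu$ in place of the data. Let $P$, $m$ and $g$ be the hidden law, transition matrix and output map of $\nu$. Take $n\to\infty$ along a sequence that attains the lower limit defining $h$. Put
$$Q_n(x_1^n)=P(x_1^n)\,\mu(z_1^n)/\nu(z_1^n),\qquad z_t=g(x_t),$$
with $0/0=0$. The output of $Q_n$ has law $\mu$, and the relative entropy of $Q_n$ with respect to $P$ is $D_n(\mu,\nu)$.

For a law $R$ on blocks $x_0^k$, $k\ge1$, define
$$F_m(R)=\sum R(x_0^k)\log\frac{R(x_0^k)}{R(x_0^{k-1})\,m_{x_{k-1}x_k}} .$$
This is the relative entropy of two laws that depend linearly on $R$. It is therefore nonnegative, convex and lower semicontinuous, and summing out initial coordinates does not increase it. By the chain rule,
$$\sum_{t=k+1}^nF_m(\text{law of }X_{t-k}^t\text{ under }Q_n)\le D_n(\mu,\nu).$$
Average these block laws over $t$. Along a subsequence the averages converge, for every $k$, to the marginals $Q^{(k)}$ of a stationary law $Q$. The output of $Q$ is $\mu$, and $F_m(Q^{(k)})\le\epsilon$ for all $k$.

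Let $P'$ be the stationary Markov chain with the same law of $(X_0,X_1)$ as $Q$, and let $m'$ be its transition matrix. Then
$$F_{m'}(Q^{(k)})=F_m(Q^{(k)})-F_m(Q^{(1)})\le\epsilon .$$
By the chain rule, $Q$ has relative entropy at most $(k-1)\epsilon$ with respect to $P'$ on $k$ consecutive sites. Applying $g$ does not increase it, so the output $\nu'$ of $P'$ has the required property. □

### 2.3 Proof of Lemma 2.1.2

The joint law of past and future under a hidden Markov model is a matrix whose rank is at most the number of states (Gilbert [12]). We look for submatrices that, under $\mu$, are far from singular. This takes two eigenvalue estimates. The decay in the first has the form familiar from Widom's work on Hankel matrices ([20]).

**Lemma 2.3.1** *For every $n$ there are integers $1\le x_1<\dots<x_n\le ne^{\pi\sqrt{n/\alpha}}$ such that all eigenvalues of the matrix $((x_i+x_j)^{-\alpha})$ are at least*
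$$\lambda=c\,n^{-\alpha}e^{-2\pi\sqrt{\alpha n}} .$$

**Proof**

Let $\delta=\pi/\sqrt{\alpha n}$, $x_1=1$ and $x_{j+1}=\lceil e^\delta x_j\rceil$. Then $x_n\le ne^{n\delta}$, and the points $y_j=\log x_j$ are at least $\delta$ apart. We have
$$(x_i+x_j)^{-\alpha}=(x_ix_j)^{-\alpha/2}\phi(y_i-y_j),\qquad\phi(y)=(2\cosh(y/2))^{-\alpha}.$$
The beta integral and Stirling's formula give
$$\int\phi(y)e^{-\mathrm i\xi y}dy=\frac{|\Gamma(\alpha/2+\mathrm i\xi)|^2}{\Gamma(\alpha)}\ge c\,e^{-\pi|\xi|}.$$
For $\delta$-separated points, the inequality of Montgomery and Vaughan ([18]) states that
$$\int_{-T}^T\Big|\sum_j a_je^{\mathrm i\xi y_j}\Big|^2d\xi\ge(2T-2\pi/\delta)\sum_j|a_j|^2 .$$
Take $T=\pi/\delta+1$. By Fourier inversion, $\sum a_ia_j\phi(y_i-y_j)\ge c\,e^{-\pi^2/\delta}\sum a_j^2$ for real $a_j$. The eigenvalues are thus at least $c\,x_n^{-\alpha}e^{-\pi^2/\delta}$. Finally, $\alpha n\delta=\pi^2/\delta=\pi\sqrt{\alpha n}$. □

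**Lemma 2.3.2** *Let $G$ be a symmetric $n\times n$ matrix with all eigenvalues at least $\sigma>0$. Then the matrix $(e^{\langle u,Gv\rangle})$, indexed by $u,v\in\{\pm1\}^n$, has all eigenvalues at least $\sigma^n$.*

**Proof**

The matrix is the entrywise product $K_1\circ K_2$ of $K_1=(e^{\langle u,(G-\sigma I)v\rangle})$ and $K_2=(e^{\sigma\langle u,v\rangle})$. By the exponential series and Schur's product theorem, $K_1$ is positive semidefinite. Its diagonal entries are at least $1$. The matrix $K_2$ is the $n$-th tensor power of a $2\times2$ matrix with eigenvalues $2\cosh\sigma$ and $2\sinh\sigma$, so $K_2\succeq\sigma^nI$. Schur's theorem now gives $K_1\circ K_2\succeq\sigma^nK_1\circ I\succeq\sigma^nI$. □

Let $n$ be the least integer with $2^n>N+1$, and take $x_j$ and $\lambda$ from Lemma 2.3.1. Call the $2n$ sites $\pm x_j$ *active*. We work in the window $\{-k,\dots,k\}$, where $k\ge2x_n$ is chosen below. Let $w$ be a configuration on the inactive sites of the window.

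Since $\psi$ is nondegenerate, there are letters $a_{\pm1},a'_{\pm1}$ such that
$$-\psi(a_u,a'_v)=\beta uv+\chi(u)+\chi'(v),\qquad u,v=\pm1,$$
with $\beta\ne0$. Exchanging $a'_1$ and $a'_{-1}$ if necessary, we have $\beta>0$. For $u,v\in\{\pm1\}^n$, let $(u,v)$ denote the configuration with $a_{u_j}$ at $-x_j$ and $a'_{v_j}$ at $x_j$.

Let $P_w(u,v)$ be the Gibbs probability of this configuration given $w$, computed from the interactions inside the window only. The potential is summable, so
$$P_w(u,v)=e^{A_w(u)}\,e^{\langle u,Gv\rangle}\,e^{B_w(v)},\qquad G_{ij}=\beta(x_i+x_j)^{-\alpha},$$
with $|A_w|,|B_w|\le C_0n$. Here the normalizing constant is absorbed in $A_w$, and $C_0$ depends only on $\alpha,\psi,M$. By Lemma 2.3.2, all singular values of the $2^n\times2^n$ matrix $P_w$ are at least
$$s=e^{-2C_0n}(\beta\lambda)^n .$$
The entries of $P_w$ sum to at most $1$, so $s\le1$.

The interaction of the active sites with the exterior of the window lies between $0$ and $\tau=4n\bar\psi\sum_{r>k/2}r^{-\alpha}$. Averaging the Gibbs property over the exterior gives
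$$e^{-\tau}\le\mu(u,v\,|\,w)/P_w(u,v)\le e^\tau .$$
Choose the least $k\ge2x_n$ for which $\tau\le s/4$. Then
$$k\le2x_n+C(n/s)^{1/(\alpha-1)},\qquad\sum_{u,v}|\mu(u,v\,|\,w)-P_w(u,v)|\le s/2 .$$

Now let $\nu\in\mathcal H_N$. Conditioning on $X_0$ shows that the matrix $(\nu(u,v,w)/\mu(w))_{u,v}$ has rank at most $N+1$, so it is singular. Its distance from $P_w$ is at least $s$ in operator norm, and hence also in the sum of absolute entries. Therefore
$$\sum_{u,v}|\mu(u,v,w)-\nu(u,v,w)|\ge\mu(w)\,s/2 .$$
Summing over $w$ gives $\|\mu-\nu\|_{2k+1}\ge s/2$. Since $n=\log_2N+O(1)$, the lemma holds with $s_N=s$ and $k_N=k$. □

For Remark 2, let $\nu$ be Markov of order $r$, and let $\nu'$ be the chain of order $r$ with the same marginals on $r+1$ consecutive sites as $\mu$. The chain rule gives $D_k(\mu,\nu')\le k\,h(\mu,\nu')\le k\,h(\mu,\nu)$. Repeat the argument above with $n=1$, $x_1=r$ and $\lambda=(2r)^{-\alpha}$. At least $r$ fixed letters separate the two active sites, so $(\nu'(u,v,w))_{u,v}$ has rank one. Thus (1) holds with $s=c\,r^{-\alpha}$ and $k\le Cr^{\alpha/(\alpha-1)}$.

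### 2.4 Proof of Lemma 2.1.3

We represent the interaction by random bonds, in the manner of Fortuin and Kasteleyn and of Edwards and Sokal ([8]). Each bond is a particle that lives from its left endpoint to its right endpoint, and the hidden state lists the living particles. To keep the list short, a particle carries a random countdown in place of its exact remaining life. The countdown comes from the familiar representation of a power by exponentials (cf. [3]), followed by uniformization on each dyadic scale.

*The countdown.* For $y>0$ let $p=1-e^{-y}$, and define the finite measure
$$\Lambda(dy)=\frac{\bar\psi}{\Gamma(\alpha)}\,\frac{y^{\alpha-1}}{e^y-1}\,dy .$$
Since $p(1-p)^{r-1}=(e^y-1)e^{-ry}$,
$$\int p(1-p)^{r-1}\,d\Lambda=\bar\psi\,r^{-\alpha},\qquad r\ge1.\tag{2}$$
For $i\ge0$ and $k\ge1$, put
$$I_i=\{y:2^{-i-1}<p\le2^{-i}\},\qquad b_{ik}=\int_{I_i}2^ip\,(1-2^ip)^{k-1}\,d\Lambda .$$
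The density of $\Lambda$ is at most $Cy^{\alpha-2}$, and $y\le2^{1-i}$ on $I_i$ when $i\ge1$. Also $1-2^ip\le1/2$ on $I_i$. Hence
$$\sum_{k'\ge k}b_{ik'}\le C\,2^{-(\alpha-1)i-k}.\tag{3}$$

Start with no particles. At each time $t=1,2,\dots$, two things happen in order:

1. Each particle with label $(i,k)$ independently moves to $(i,k-1)$ with probability $2^{-i}$. It dies on reaching $(i,0)$.
2. For every label $(i,k)$, an independent Poisson number of particles, with mean $b_{ik}$, is born.

Each particle also has an independent mark $U$, uniform on $[0,1]$. The particles, with their birth times, trajectories and marks, form a Poisson process.

A sum of independent geometric variables with parameter $2^{-i}$, whose number of terms is geometric with parameter $2^ip$, is geometric with parameter $p$. By (2), the mean number of particles born at $s$ and dying at $t$ is therefore $\bar\psi(t-s)^{-\alpha}$.

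A particle that reaches the label $(i,k)$ keeps it for $2^i$ steps on average. By (3), the numbers of particles with the various labels at the end of any one step are independent Poisson variables, with means at most
$$C\,2^{-(\kappa i+k)},\qquad\kappa=\alpha-2.\tag{4}$$

*The Gibbs weights.* For $z=z_1^n$ let
$$W(z)=\exp\Big(-\sum_{1\le s<t\le n}\Phi_{\{s,t\}}(z)\Big),\qquad\Xi_n=\sum_zW(z).$$
Since $\psi\ge0$, we have $\Xi_{n+n'}\le\Xi_n\Xi_{n'}$. The Gibbs property gives
$$e^{-2\Delta_n}\le\mu(z)\,\Xi_n/W(z)\le e^{2\Delta_n}.\tag{5}$$

Give a particle born at $s\le n$ the *color* $z_s$. If it dies at $t$, call it *bad* when either $t>n$, or $t\le n$ and $U<\psi(z_s,z_t)/\bar\psi$. Let $A_z$ be the event that no particle is bad. The number of bad particles is Poisson, so
$$P(A_z)=e^{-\Delta_n}W(z).\tag{6}$$

*Truncation.* A *population* is a finite multiset of colored labels. We shall choose a finite set $S$ of populations, containing the empty one, and events $B_t$ with the following properties:

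- Each $B_t$ is preserved when particles are deleted, and $P(B_t)\ge1-q$, where $q=o(\eta_N)$.
- $B_1\cap\dots\cap B_n$ is the event that the population lies in $S$ at the end of each of the first $n$ steps.
- $M|S|\le N+1$ for large $N$.

Suppose first that $\alpha>2$. Define the *load* of a population as the sum of $\kappa i+k$ over its particles. Let $S$ consist of the populations with load at most
$$L=\tfrac13\sqrt{\kappa/M}\,(\log N)^{3/2},$$
and let $B_t$ be the event that the load at the end of step $t$ is at most $L$. By (4),
$$\mathbb E\,2^{0.9\,\text{load}}\le\exp\Big(C\sum_{i,k}2^{-0.1(\kappa i+k)}\Big)<\infty .$$
We may thus take $q=C\,2^{-0.9L}$. This is $o(\eta_N)$ because $0.3\log2>1/5$.

We count $S$ as one counts plane partitions. For every $u>0$,
$$\begin{aligned}\log|S|&\le uL-M\sum_{i\ge0,\,k\ge1}\log(1-e^{-u(\kappa i+k)})\\
&=uL+M\sum_{j\ge1}\frac1{j(1-e^{-u\kappa j})(e^{uj}-1)}\\
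&\le uL+\frac{M\zeta(3)}{\kappa u^2}+\frac{M\zeta(2)}u .\end{aligned}$$
The last step uses $1/(e^x-1)\le1/x$ and $1/(1-e^{-x})\le1+1/x$. With $u=2\sqrt{M/(\kappa\log N)}$ the bound is $(2/3+\zeta(3)/4+o(1))\log N$. Since $2/3+\zeta(3)/4<0.97$, we get $M|S|\le N+1$ for large $N$.

If $1<\alpha\le2$, let $S$ consist of the populations of at most $4^L$ particles, all with $i,k\le L$, where $L$ is an integer. Let $B_t$ be the event that no particle with $i>L$ or $k>L$ is born at $t$, and that at most $4^L$ particles with $i\le L$ are alive at the end of that step. By (3), (4) and Markov's inequality, we may take $q=C\,2^{-(\alpha-1)L}$. Also $|S|\le(4^L+1)^{ML(L+1)}$. So $L=\lfloor c(\log N)^{1/3}\rfloor$ works, if this constant and the one in $\eta_N$ are small enough.

In both cases put $\widetilde W(z)=P(A_z\cap B_1\cap\dots\cap B_n)$. Decreasing events of a Poisson process are positively correlated (Harris's inequality, [14], Chapter 20). With (6), this gives
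$$(1-q)^ne^{-\Delta_n}W(z)\le\widetilde W(z)\le W(z).\tag{7}$$

*The hidden chain.* For $a\in E$ and $\omega,\omega'\in S$, consider one step with current letter $a$, starting from $\omega$. Let $T_a(\omega,\omega')$ be the probability that no dying particle is bad and the new population is $\omega'$. A mark can be revealed when its particle dies, so the Markov property gives
$$\widetilde W(z)=(T_{z_1}\cdots T_{z_n})(\emptyset,\emptyset).$$

Let $T=\sum_aT_a$, and note that $T(\emptyset,\emptyset)>0$. Restricting $S$ to the communicating class of $\emptyset$ does not change $\widetilde W$, and makes $T$ irreducible and aperiodic. Let $\rho$ be its Perron eigenvalue and $v$ a positive right eigenvector. By (7) and submultiplicativity,
$$\rho=\lim_jT^j(\emptyset,\emptyset)^{1/j}\le\lim_j\Xi_j^{1/j}\le\Xi_n^{1/n}\qquad\text{for every }n.$$

Define a transition matrix on $S\times E$ by
$$m^0\big((\omega,a),(\omega',a')\big)=\frac{T_{a'}(\omega,\omega')\,v(\omega')}{\rho\,v(\omega)} .$$
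Start this chain at $(\emptyset,0)$ at time $0$. By (5) and (7), its second coordinate spells $z_1^n$ with probability at least
$$\widetilde W(z)\rho^{-n}\ge(1-q)^ne^{-3\Delta_n}\mu(z).$$

Number the populations from $0$, and identify $(\omega,a)$ with $M\omega+a\le N$. Extend $m^0$ to $\{0,\dots,N\}$ by sending unused states to $0$. Finally set
$$(m_N)_{xy}=\big(1-(N+1)e^{-N}\big)\,m^0_{xy}+e^{-N}.$$
Then $m_N\in\mathcal M_N$, and every state has stationary probability at least $e^{-N}$. Hence
$$\mu_{m_N}(z)\ge e^{-N-3\Delta_n}\big[(1-q)(1-(N+1)e^{-N})\big]^n\mu(z).$$
For large $N$ the expression in square brackets is at least $e^{-\eta_N}$. □

## 3 The critical case

### 3.1 The Dyson chain

Let $M=2$, $\psi(a,a')=2\beta\,1_{[a\ne a']}$ with $\beta>0$, and $1<\alpha<2$. Write $Z$ for the process of letters. The spins $Y_t=(-1)^{Z_t}$ form an Ising ferromagnet with couplings $\beta|s-t|^{-\alpha}$. Spontaneous magnetization sets in at some $\beta_c\in(0,\infty)$ ([7]).

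In this section $\mu$ is the stationary Gibbs measure at $\beta_c$ obtained from free boundary conditions. Put
$$\gamma(r)=\mathbb E\,Y_0Y_r,\qquad\bar Y_r=(Y_1+\dots+Y_r)/r,\qquad\theta=2-\alpha .$$
We use three known facts.

1. The function $\gamma$ is nonnegative and nonincreasing on $r\ge0$, and $\gamma(r)\le Cr^{-\theta}$. These follow from Griffiths' inequality, reflection positivity and the infrared bound ([10]; see [19], §3).
2. For every integer $R\ge0$, $\ \beta_c\sum_{|x|\le R<|y|}\gamma(x)|x-y|^{-\alpha}\ge1$. This is the characterization of $\beta_c$ in [6], combined with Griffiths' inequality.
3. $\mathbb E\bar Y_r^4\le3(\mathbb E\bar Y_r^2)^2$ (Lebowitz [15]).

Take $R=dr$ in the second fact, with an integer $d\ge2$, and split the sum at $|x|=r$. The first fact gives $1\le Cd^{1-\alpha}+C\gamma(r)(dr)^\theta$. Fixing a large $d$ yields $\gamma(r)\ge c\,r^{-\theta}$. Since $\theta<1$, we conclude that for all $r\ge1$
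$$c_1r^{-\theta}\le\mathbb E\,Y_0Y_r,\qquad(\mathbb E\bar Y_r^4)^{1/4}\le C_1r^{-\theta/2},\tag{8}$$
with positive constants $c_1,C_1$.

### 3.2 Main result

**Theorem 3.1** *Let $\mu$ be the critical Dyson chain with $1<\alpha<2$. There is $C$ such that $h(\mu,\nu)\ge N^{-C}$ for all $N\ge2$ and $\nu\in\mathcal H_N$.*

So no $\alpha<2$ admits the rate $\exp\{-c(\log N)^{3/2}\}$ at all temperatures. The reason is that every scale uses up a fixed amount of the information in the hidden state. The following lemma makes this familiar heuristic (cf. [4]) precise.

**Lemma 3.2.1** *Let $Y_t$ be a function of $X_t$, where $X$ is a stationary Markov chain with at most $N+1$ states, $N\ge1$. If (8) holds for $1\le r\le T$, then $T\le(N+1)^{C_2}$, where $C_2$ depends only on $c_1,C_1,\theta$.*

To deduce the theorem, suppose that $h(\mu,\nu)\le T^{-5}$ for an integer $T$. Lemma 2.1.1 gives $\nu'\in\mathcal H_N$ with $\|\mu-\nu'\|_{T+1}\le2T^{-2}$. This is $o(T^{-2\theta})$, and $|Y_t|=1$. So, once $T$ exceeds a constant, $\nu'$ satisfies (8) for $r\le T$ with constants $c_1/2$ and $2C_1$. The lemma then bounds $T$ by a fixed power of $N$, which proves the theorem.

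### 3.3 Proof of Lemma 3.2.1

Fix an integer $d\ge4$ with $C_1^2d^{-\theta/2}\le c_1/8$. Let $U_j$ be uniform on $\{1,\dots,d^j\}$, with $X,U_1,U_2,\dots$ independent. Put $\tau_j=U_1+\dots+U_j\le2d^j$. The sequence $X_0,X_{\tau_1},X_{\tau_2},\dots$ is Markov. Hence the mutual informations $J_j=I(X_0;X_{\tau_j})$ satisfy
$$0\le J_j\le\log(N+1),\qquad J_j-J_{j+1}=I(X_0;X_{\tau_j}\,|\,X_{\tau_{j+1}}).$$
It suffices to bound this difference below by a positive constant whenever $j\ge1$ and $d^{j+1}\le T$.

Put $R=d^j$, and define
$$F(x)=R^{\theta/2-1}\sum_{s=1}^R\mathbb E[Y_{-s}|X_0=x],\qquad G(x)=R^{\theta/2-1}\sum_{s=1}^R\mathbb E[Y_s|X_0=x].$$
By (8) and Jensen's inequality, both functions have $L^4$ norm at most $C_1$ under the stationary law. By the Markov property, $\mathbb E\,F(X_0)G(X_{\tau_j})$ is $R^\theta$ times an average of values $\mathbb E\,Y_0Y_r$ with $1\le r\le4R$. Therefore
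$$\mathbb E\,F(X_0)G(X_{\tau_j})\ge c_1/4 .$$

Stationarity and the Markov property also give
$$\mathbb E[F(X_0)\,|\,X_{\tau_{j+1}}=x]=R^{\theta/2-1}\sum_{s=1}^R\mathbb E[Y_{-s-\tau_j-U_{j+1}}\,|\,X_0=x].$$
For fixed $s$ and $\tau_j$, averaging over $U_{j+1}$ produces a mean of $dR$ consecutive spins. By (8), this function of $x$ has $L^2$ norm at most $C_1d^{-\theta/2}$.

Let $P$ be the law of $(X_0,X_{\tau_j},X_{\tau_{j+1}})$. Obtain $\widetilde P$ from it by making the first two coordinates conditionally independent given the third, keeping their conditional laws. Then $\int FG\,d\widetilde P\le C_1^2d^{-\theta/2}\le c_1/8$. Under both laws, $(FG)^2$ has mean at most $C_1^4$. By the Cauchy–Schwarz inequality,
$$c_1/8\le\int FG\,d(P-\widetilde P)\le\big(2C_1^4\,\|P-\widetilde P\|_{\ell^1}\big)^{1/2}.$$
The relative entropy of $P$ with respect to $\widetilde P$ is $J_j-J_{j+1}$. Pinsker's inequality gives $J_j-J_{j+1}\ge\frac12\big(c_1^2/(128C_1^4)\big)^2$. □

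## 4 Maximum likelihood

We return to the setting of §2, with $\alpha>2$. Let $Z_1^n$ be a sample from $\mu$, and let $ML_{N,n}$ be the set of $m\in\mathcal M_N$ that maximize $\mu_m(Z_1^n)$.

**Theorem 4.1** *Let $\alpha>2$, and let $N_n\uparrow\infty$ with $N_n\le n$. Almost surely, for all large $n$,*
$$\sup_{m\in ML_{N_n,n}}h(\mu,\mu_m)\le C\Big(N_n\eta_{N_n}+\frac{N_n^3\log n}n\Big).$$
*In particular, if $N_n$ is the least $N$ with $\eta_N\le1/n$, the error is at most $n^{-1}\exp\{C(\log n)^{2/3}\}$.*

**Remarks.**

1. This choice has $\log N_n$ of order $(\log n)^{2/3}$. By Theorem 2.1 i), a sieve with $\log N_n=o((\log n)^{2/3})$ cannot give an error as small as any power of $1/n$, whatever the estimator.

2. The single sequence $N_n=\lceil\exp\{(\log n)^{3/4}\}\rceil$ gives an error of at most $n^{-1+o(1)}$ for every $\alpha>2$ and every $\psi$. Within this family, $N_n$ need not depend on the true law.

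### 4.1 A basic lemma

The proof follows the usual route for sieves, an exponential bound and a covering argument ([5], [21]). Put $\ell_n(m)=\log(\mu(Z_1^n)/\mu_m(Z_1^n))$.

**Lemma 4.1.1** *For all $n$, all $N\ge M$ and all $m\in\mathcal M_N$,*
$$\mathbb E\,e^{-\ell_n(m)/4}\le2\exp\{-c\,n\,h(\mu,\mu_m)/N\}.$$

Assume the lemma and write $N=N_n$. Divide $\mathcal M_N$ into at most $(nN+1)^{(N+1)^2}$ cells, within which the logarithms of corresponding entries differ by at most $1/n$. Stationary probabilities lie in $[e^{-N},1]$. So for $m,m'$ in one cell, $|\ell_t(m)-\ell_t(m')|\le N+t/n$ for all $t$. In particular, their losses differ by at most $1/n$.

Apply the lemma and Markov's inequality to one matrix in each cell. Outside an event of probability $2n^{-2}$, we get
$$c\,n\,h(\mu,\mu_m)/N\le\ell_n(m)/4+CN^2\log n\qquad\text{for all }m\in\mathcal M_N .$$
By Lemma 2.1.3, every $m\in ML_{N,n}$ has $\ell_n(m)\le N+C+n\eta_N$. The theorem follows from the Borel–Cantelli lemma.

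### 4.2 Proof of Lemma 4.1.1

Fix $m$ and write $h=h(\mu,\mu_m)$. Then $h\le N$, and we may assume $h>0$. Since $\Delta_n$ is bounded, (5) gives a constant $K\ge1$ such that, for adjacent words $z,z'$,
$$K^{-1}\le\frac{\mu(zz')}{\mu(z)\mu(z')}\le K .$$
The same holds for $\mu_m$ with $e^N$ in place of $K$. Indeed, the first hidden state of $z'$ has all its probabilities in $[e^{-N},1]$, whether or not we condition on $z$.

Put $B=N+\log K+2$. Then $\ell_{t+k}-\ell_t$ differs by at most $B$ from $\ell_k$ evaluated on $Z_{t+1}^{t+k}$. Thus $\mathbb E\ell_k+B$ is subadditive and $\mathbb E\ell_k-B$ is superadditive, so $|\mathbb E\ell_k-kh|\le B$. Choose $k$ with $4KB\le kh\le5KB$.

Write $\mathbb E_t$ for expectation given $Z_1^t$. Let $d_t$ be the relative entropy of $\mu(\cdot|Z_1^{t-1})$ with respect to $\mu_m(\cdot|Z_1^{t-1})$, for the next letter. Put $V=d_{t+1}+\dots+d_{t+k}$, so that $\mathbb E_tV=\mathbb E_t(\ell_{t+k}-\ell_t)$. The negative part of a log-likelihood ratio has mean at most $1$. Hence, for every $t$,
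$$\mathbb E_tV\ge K^{-1}\mathbb E(\ell_k-B)_+-1\ge B,\qquad\mathbb E_tV\le B+K\,\mathbb E(\ell_k)_+\le8K^2B .$$

Each $d_s$ is nonnegative and determined by $Z_1^{s-1}$. The upper bound, applied at time $s-1$, gives
$$\mathbb E_tV^2\le2\,\mathbb E_t\sum_{s=t+1}^{t+k}d_s\,\mathbb E_{s-1}(d_s+\dots+d_{t+k})\le16K^2B\,\mathbb E_tV .$$
With $u=1/(16K^2B)$ it follows that
$$\mathbb E_te^{-uV}\le1-\tfrac u2\,\mathbb E_tV\le1-\frac1{32K^2}.\tag{9}$$

For probability vectors with $p/q\le e^B$, one has $\sum p\log(p/q)\le(2+B)\sum(\sqrt p-\sqrt q)^2$ ([5]). This follows by summing the inequality $x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$, at $x=p/q$, against $q$. Therefore
$$\mathbb E_{t-1}e^{-(\ell_t-\ell_{t-1})/2}\le1-\frac{d_t}{4B}\le e^{-ud_t},$$
and $\exp(-\ell_t/2+u\sum_{s\le t}d_s)$ is a supermartingale. By the Cauchy–Schwarz inequality and (9),
$$\mathbb E\,e^{-\ell_n/4}\le\Big(\mathbb E\,e^{-u\sum_{s\le n}d_s}\Big)^{1/2}\le\Big(1-\frac1{32K^2}\Big)^{\lfloor n/k\rfloor/2}.$$
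Since $k\le CN/h$, the lemma is proved. □
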